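# Short Proofs of Optimality and Termination for the Specialization of Word Equation Interpreters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nepeivoda showed that word equations can be solved by specializing three interpreters of Nielsen transformations with the basic unfold/fold method. Her central result is that the specialization is optimal: folding never interrupts a step of the interpreter, so the process graph describes the solution set. We give a short proof of this result for all word equations and for the three interpreters at once. It rests on the fact that a non-erasing Nielsen substitution is an automorphism of a free group. We also reprove her termination results, which concern quadratic equations with the basic interpreter, strictly regular-ordered equations with repetitions with the splitting interpreter, and one-variable equations with the counting interpreter. One invariant replaces the case analyses for the last two classes and gives explicit bounds.

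## 1 Introduction

Unfold/fold program transformation [1] and Matiyasevich's method for word equations [8] both expand a tree of states and close a path when a state recurs. Nepeivoda [9, 10] turned this resemblance into a solving method. An interpreter checks whether a sequence of elementary substitutions solves an equation. It is specialized with the equation known and the sequence unknown.

The specializer, however, also sees the interpreter's internal states, and might close a path in the middle of a simplification. The Optimality Lemma [10, Lemma 1] says that this never happens. It is an analogue of Jones optimality [5], and it allows one to reason about equations instead of program states.

This paper contains the following.

1. We prove the Optimality Lemma for every equation and all three interpreters (Theorem 1). The outline comes from [10]. Its two combinatorial propositions are replaced by one short argument, and the interpreters need no separate treatment.
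2. For strictly regular-ordered equations with repetitions, we bound the size of every list produced by the splitting and counting interpreters (Lemma 1). Termination follows without any analysis of infinite paths.
3. We derive termination of the counting interpreter on one-variable equations from that bound and a count of letters (Lemma 2).

Sections 2–4 fix the definitions, Section 5 states the results, Section 6 compares them with earlier work, and Section 7 concludes. The Appendix gives the full proofs, which use no lemma of [10].

## 2 Preliminaries

Let $\mathcal A$ be a finite set of letters and $\mathcal V$ a set of variables. Elements of $\mathcal A\cup\mathcal V$ are *terms*. An *equation* $\Phi=\Psi$ is an ordered pair of words over the terms. It is *trivial* if the two words are identical. Substitutions fix the letters and are written on the right. A *solution* is a substitution $\eta:\mathcal V\to\mathcal A^*$ that makes the equation trivial. We write $|\Phi|_x$ for the number of occurrences of $x$ in $\Phi$, and $|L|$ for the number of equations in a list $L$.

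An equation is *reduced* if its sides have no common first term and no common last term. *Reduction* cancels the longest common prefix and then the longest common suffix.

The *differences* of $\Phi=\Psi$ are the integers $|\Phi|_x-|\Psi|_x$ for $x\in\mathcal V$, together with the number of letters in $\Phi$ minus the number of letters in $\Psi$. The two words are *var-permutated* if all these differences vanish.

Suppose that $P,P'$ are non-empty and var-permutated, and that $SS'\ne\varepsilon$. A *left split* replaces $PS=P'S'$ by $P=P'$ and the *remainder* $S=S'$. A *right split* is the mirror operation. For an equation with var-permutated sides, the two kinds of split cut at the same places.

The *narrowings compatible* with a reduced equation are:

- the *erasure* $x\mapsto\varepsilon$, if some side starts with the variable $x$;
- $x\mapsto tx$, if one side starts with the variable $x$ and the other with the term $t$. Here necessarily $t\ne x$.

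A narrowing is compatible with a list if it is compatible with the first equation of the list.

## 3 The Interpreters

The three interpreters of [10, Sec. 3] differ in their function $\mathtt{Simplify}$. This function processes each equation of a list separately, puts the resulting equations in its place, and drops the trivial ones.

- **Base** works with one equation and reduces it.
- **Split** reduces the equation, makes the left split with the shortest prefixes, and repeats these two operations on the remainder as long as possible.
- **Count** does the same and then treats the last remainder likewise with right splits. It finally applies the *counting test*, which fails if one side has more letters than the other and at least as many occurrences of each variable.

The whole result is the contradiction $\bot$ if the counting test fails, or if the two sides of an equation start, or end, with distinct letters. Simplification terminates, since every operation replaces an equation by shorter ones.

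**Property 1.** *Simplification preserves the solution set. If its result is not $\bot$, the following hold.*

**(a)** *The resulting equations are non-trivial and reduced. For Split and Count, none of them has var-permutated prefixes that are non-empty and shorter than both sides.*

**(b)** *Their number is the number of non-trivial input equations plus the number of splits made.*

**(c)** *An input equation with a non-zero difference leaves exactly one equation with the same differences. All other resulting equations have var-permutated sides.*

*Proof.* Var-permutated words have values of equal length under every substitution, so splits preserve solutions. An equation that yields $\bot$ has none.

(a) A part that is split off comes from a reduced equation and is as short as possible, so it is reduced and has no split. The last remainder has no left split by the stopping rule, and right splits only shorten it from the right.

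(b) Reduction keeps an equation non-trivial. A split is applied to a reduced equation. One part inherits its first terms and the other its last terms (or has exactly one empty side), so both parts are non-trivial.

(c) Cancelling a common term or removing var-permutated words changes no difference. ∎

The *solution graph* of an equation $E$ has the root $\mathtt{Simplify}(E)$. For every list $L$ in it and every narrowing $\sigma$ compatible with $L$, it has an arc
$$L\xrightarrow{\ \sigma\ }\mathtt{Simplify}(L\sigma).$$
Equal lists are identified. No arc leaves $\bot$ or the empty list $\langle\rangle$, and no arc introduces a new letter or variable.

Up to the encoding of data, each interpreter is the following call-by-value program, where $p$ is a sequence of narrowings.

$$\begin{aligned}
\mathtt{Go}(p,E)&=\mathtt{Main}\bigl(p,\mathtt{Simplify}_{0,\varepsilon}(E)\bigr)\\
\mathtt{Main}(\varepsilon,\langle\rangle)&=\mathbf T\\
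\mathtt{Main}(\sigma\,p,L)&=\mathtt{Main}\bigl(p,\mathtt{Simplify}_{|L|,\sigma}(L\sigma)\bigr)&&\text{if $\sigma$ is compatible with $L$}\\
\mathtt{Main}(p,L)&=\mathbf F&&\text{otherwise.}
\end{aligned}$$

We call the subscript the *tag*. It consists of extra arguments that do not affect the result. They are passed unchanged through the tail calls of $\mathtt{Simplify}$ until it returns. Base does not store $|L|$, which is always 1 in the third rule.

The program listing in the appendix of [10] departs in places from the description in its Section 3. For example, it omits the reduction between consecutive splits. We follow the description and take from the listing only the shape of the calls shown above.

## 4 Verification Task and Unfold/Fold Method

The task is to specialize $\mathtt{Go}(v,E)$, where $E$ is a given equation and $v$ is a parameter. *Unfolding* evaluates one call at a time, branching on the possible forms of the parameter. *Folding* closes a node whose label equals that of an ancestor up to parameter renaming, and removes everything below it. So each path is cut at its first repetition. The result is the *process graph*, which may be infinite.

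A node is *primary* if its label is $\mathtt{Main}(v,L)$ with $L$ fully evaluated. The rules above give such a node an $\mathbf F$-leaf, a $\mathbf T$-leaf if $L$ is empty, and one child for each compatible narrowing $\sigma$.

That child begins a *stage*: a chain of nodes $\mathtt{Main}(v',e)$ in which the argument $e$ is being evaluated. Throughout the stage, $e$ contains no parameter and its outermost call carries the tag $(|L|,\sigma)$. The evaluation is therefore deterministic. It terminates, and the next node is the primary node for $\mathtt{Simplify}(L\sigma)$. The root is followed by an initial stage, which is the only stage with the tag $(0,\varepsilon)$.

**Definition 1** ([10]). The specialization is *optimal* if every folding arc joins primary nodes.

## 5 Results of Specialization

### 5.1 Optimality

**Theorem 1.** *For every word equation and each of Base, Split and Count, the specialization is optimal.*

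The idea is that a step on a cycle can neither erase a variable nor split an equation. It therefore just applies an automorphism of the free group to the elements $\Phi^{-1}\Psi$, and it can be undone. So a repetition inside a stage is always preceded by a repetition of a primary node. The proof, and that of the next corollary, is in Appendix A.

**Corollary 1.** *For each of the three interpreters, the solutions of $E$ are exactly the compositions $\sigma_1\cdots\sigma_m\eta$, where $\sigma_1,\dots,\sigma_m$ are the narrowings along a walk from the root of the process graph to a $\mathbf T$-leaf and $\eta:\mathcal V\to\mathcal A^*$ is arbitrary. In particular, $E$ is solvable iff such a leaf exists. If the solution graph is finite, the specialization terminates.*

We say that the specialization *succeeds* if it terminates with such a description of the solutions. By Corollary 1, it suffices to bound the size of the lists in the solution graph.

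### 5.2 The Basic Interpreter

An equation is *quadratic* if each variable occurs in it at most twice.

**Proposition 1.** *The specialization of Base succeeds on every quadratic equation.*

*Proof* (Matiyasevich's argument [8]). The narrowing $x\mapsto tx$ inserts at most two copies of $t$, and reduction then cancels two leading copies. Erasures and cancellations only delete terms. So the equation stays quadratic and never gets longer. ∎

### 5.3 The Splitting Interpreter

**Definition 2.** An equation $\Phi=\Psi$ is *strictly regular-ordered with repetitions* (briefly, *ordered*) if deleting all letters from its two sides leaves the same word. Let $p_i$ and $q_i$ be the positions of the $i$-th variable occurrence in $\Phi$ and in $\Psi$. The *offsets* of an ordered equation are the integers $p_i-q_i$ and $|\Phi|-|\Psi|$.

**Lemma 1.** *Let $E$ be ordered, with $k$ variable occurrences on each side and all offsets of absolute value at most $d$. In its solution graph for Split or Count, every list other than $\bot$ has at most $k+1$ equations, and their sides have length at most $(k+1)d+1$.*

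The reason is that no step increases an offset, while an equation that is long compared with its offsets can always be split. The proof is in Appendix B.

**Corollary 2.** *The specializations of Split and Count succeed on every strictly regular-ordered equation with repetitions.*

For example, $\mathbf{AB}xxyy=xxyy\mathbf{BA}$ has $k=4$ and $d=2$, so no side in its solution graph is longer than 11.

### 5.4 The Counting Interpreter

A one-variable equation with $|\Phi|_x=|\Psi|_x$ is ordered, so Corollary 2 applies to it. In the remaining case the counting test soon fails.

**Lemma 2.** *If $x$ is the only variable of $\Phi=\Psi$ and $|\Phi|_x\ne|\Psi|_x$, then every walk from the root of the solution graph for Count has at most $\max(|\Phi|,|\Psi|)+1$ arcs.*

The proof is in Appendix C.

**Corollary 3.** *The specialization of Count succeeds on every one-variable equation.*

## 6 Discussion

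The plan of the optimality proof is Nepeivoda's: pass to the nearest primary ancestors, exclude erasures and splits on the loop, and invert the last step. To carry it out, [10] examines where var-permutated prefixes can appear after a substitution (Proposition 4 there) and inverts a substitution by cases (Proposition 5). It then treats Base separately from the other two interpreters. Here one automorphism does both jobs. Its injectivity shows that no equation disappears, and its inverse recovers the previous list. The positions of the splits play no role.

For termination, [10] follows an infinite path and computes, in three cases for ordered equations and three more for one-variable equations, when a split must occur. Lemma 1 instead examines a single equation that cannot be split. It covers both classes, apart from the letter count in Lemma 2.

### 6.1 Related Works

The interpreters, the notion of optimality and the three termination results are from [10], with an earlier version in [9]. We know of no other proof of the Optimality Lemma.

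That $x\mapsto tx$ is an automorphism of a free group goes back to Nielsen, and such automorphisms are a standard tool for equations in groups [7]. The completeness argument in Corollary 1 is the usual one for Nielsen transformations; see [6, 8].

Regular-ordered equations without repetitions were studied by Day, Manea and Nowotka [3]. Day, Ganesh, He, Manea and Nowotka [2] use the fact that, in such an equation, the distance between the two occurrences of a variable does not depend on the solution. Our offsets apply that observation to equations with repetitions and to the steps of the interpreter.

The length comparison behind Lemma 2 is folklore, and one-variable equations can be solved much faster by other means [4]. Przybocki and Barrett [11] study a different termination question, namely the absence of infinite sequences of Nielsen transformations when relative lengths are prescribed.

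## 7 Conclusion

Optimality of the three interpreters follows from the invertibility of the steps that lie on a cycle. Termination on ordered and one-variable equations follows from bounded offsets and a count of letters. These proofs concern folding on equal configurations, as do those of [10]. They say nothing about specializers that generalize configurations.

## Appendix

### A. Proofs on Optimality

**Proposition 2.** *Let $L\xrightarrow{\sigma}M$ and $L'\xrightarrow{\sigma}M$ be arcs of a solution graph with $|L|=|L'|$. If $L'$ is reachable from $M$, possibly in zero steps, then $L=L'$.*

*Proof.* The second arc lies on a closed walk. This walk avoids $\bot$. It contains no erasure, since an erased variable never returns.

Each narrowing on the walk, including $\sigma$, thus has the form $x\mapsto tx$. It extends to an automorphism of the free group on $\mathcal A\cup\mathcal V$, with inverse $x\mapsto t^{-1}x$, so it keeps equations non-trivial. By Property 1(b), the number of equations never decreases along the walk. Hence $|M|=|L'|=|L|$, and by 1(b) again neither of the two arcs makes a split.

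So if $\Phi=\Psi$ is the $i$-th equation of $L$, then the $i$-th equation $P=Q$ of $M$ is obtained by reducing $\Phi\sigma=\Psi\sigma$. Since $\sigma$ preserves the last term of every word, only a common prefix is cancelled. In the free group this gives
$$\Phi^{-1}\Psi=(P^{-1}Q)\,\sigma^{-1}.$$
The left-hand side is a freely reduced word, because $\Phi$ and $\Psi$ have no common first term. It therefore determines $\Phi$ and $\Psi$. The same formula determines the $i$-th equation of $L'$. ∎

**Proof of Theorem 1.** Suppose that a non-primary node $N'$ is folded to its ancestor $N$. Neither the label of the root nor $\mathbf T$ or $\mathbf F$ can repeat along a path, so both nodes lie in stages. These stages are different, since a terminating deterministic evaluation never repeats a state.

The two nodes have equal labels, so their stages have the same tag and compute the same list $M$. In particular, neither stage is the initial one. They thus correspond to arcs $L\xrightarrow{\sigma}M$ and $L'\xrightarrow{\sigma}M$ with $|L|=|L'|$. The path from $N$ to $N'$ shows that $L'$ is reachable from $M$.

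By Proposition 2, $L=L'$. So the primary node preceding the stage of $N'$ already repeats an ancestor, and the path is cut before it reaches $N'$. This is a contradiction. ∎

**Proof of Corollary 1.** By Theorem 1, folding cuts no stage. So walks to $\mathbf T$ in the process graph carry the same sequences of narrowings as walks to $\langle\rangle$ in the solution graph. If $L\xrightarrow{\sigma}M$ and $\eta$ solves $M$, then $\sigma\eta$ solves $L$. Hence every such walk yields only solutions.

Conversely, let $\eta$ solve a non-empty list $L$, and consider the first equation of $L$.

- If a side starts with a variable $x$ such that $x\eta=\varepsilon$, let $\sigma$ erase $x$ and put $\eta'=\eta$.
- Otherwise both sides are non-empty. They start with distinct terms whose values are non-empty, and one of these values is a prefix of the other. We can name the terms $x$ and $t$ so that $x$ is a variable and $x\eta=(t\eta)w$. Let $\sigma$ be $x\mapsto tx$, and let $\eta'$ agree with $\eta$ except that $x\eta'=w$.

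In both cases $\sigma$ is compatible with $L$, we have $\eta=\sigma\eta'$, and $\eta'$ solves $\mathtt{Simplify}(L\sigma)$. The sum of $|y\eta|+1$ over the variables $y$ of the list strictly decreases. Repeating the step therefore leads to $\langle\rangle$.

Finally, stages are finite, so an infinite path of the unfolded tree meets infinitely many primary nodes. If the solution graph is finite, two of them carry the same list and the path is cut. The tree branches finitely, so the process graph is finite by König's lemma. ∎

### B. Proof on Regular-Ordered Equations with Repetitions

**Proof of Lemma 1.** Consider Split first. We claim that all equations remain ordered with offsets of absolute value at most $d$, and that the left-hand sides of a list contain at most $k$ variable occurrences in total.

The sides of a reduced ordered equation cannot both start with variables, as these would coincide. So the only narrowings are $x\mapsto\varepsilon$ and $x\mapsto ax$ with $a\in\mathcal A$. They create no variable occurrences, they shift corresponding occurrences equally, and they change the two side lengths equally. The same is true of cancelling a common first or last term. A left split cuts both sides at the same position and after the same number of variable occurrences. So corresponding occurrences stay in the same part and keep their offset, while the length difference passes to the remainder. This proves the claim.

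Now take an equation $\Phi=\Psi$ of a list, and let $1\le \ell<\min(|\Phi|,|\Psi|)$. By Property 1(a), the prefixes of length $\ell$ are not var-permutated. As the equation is ordered, they contain different numbers of variable occurrences. Hence
$$\min(p_i,q_i)\le\ell<\max(p_i,q_i)\quad\text{for some } i.$$
There are at most $k$ indices $i$, and each serves at most $d$ values of $\ell$. So the shorter side has length at most $kd+1$, and the longer one at most $kd+1+d$.

At most $k$ equations of the list contain a variable. An equation without variables must have exactly one empty side, since otherwise the list would be $\bot$. Its sides are then not var-permutated. Narrowings keep var-permutated words var-permutated, so by Property 1(c) a list has at most one such equation. The list thus has at most $k+1$ equations.

Now consider Count. If the sides of $E$ have different lengths, then its only non-zero difference is the letter difference. By Property 1(c) and the counting test, the root is $\bot$. If the lengths are equal, all equations that arise have var-permutated sides. Every right split is then also a left split, and the argument above applies unchanged. ∎

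### C. Proofs on One-Variable Equations

**Proof of Lemma 2.** By symmetry assume $\alpha=|\Phi|_x-|\Psi|_x>0$. Let $\beta\ge-|\Psi|$ be the letter difference. An erasure removes the only variable and so ends the walk. Every other narrowing is $x\mapsto ax$ with $a\in\mathcal A$.

By Property 1(c), a list other than $\bot$ reached by $j$ such narrowings contains an equation with $x$-difference $\alpha$ and letter difference $\beta+j\alpha$. This equation passed the counting test, so $\beta+j\alpha\le0$ and $j\le|\Psi|$. Hence a walk has at most $|\Psi|+1$ arcs. ∎

**Remark.** The intermediate statement [10, Lemma 3] also follows. It says that, for a one-variable equation with more than two occurrences of $x$, every infinite path for Count contains a split. The occurrences must be counted after reduction, as $x\mathbf Ax=xx\mathbf A$ shows, and splits in the initial simplification are included.

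By Lemma 2, an infinite path requires $|\Phi|_x=|\Psi|_x\ge2$. Without splits, each step $x\mapsto ax$ inserts at least four letters. It cancels only the two leading copies of $a$, because the image of a word never starts with $x$ and keeps its last term. The equation would thus grow without bound, contrary to Lemma 1.
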